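# On the Minimal Variability of Accurate Concept Activation Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

A Concept Activation Vector (CAV) should separate a concept from $N$ random examples, and it should change little when these examples are redrawn. Wenkmann and Garreau (2025) studied the second requirement and obtained variance of order $1/N$ for several standard CAVs. We determine the least variance that any estimator can have while meeting the first.

Suppose that some direction in $\mathbb R^d$ separates the concept with error at most $\eta\le 1/(2d)$, and that an expected error $\varepsilon$ is tolerated. For $\eta<\varepsilon\le d\eta$, the optimal worst-case variance of the unit direction converges to
$$1-\Big(\frac{\varepsilon-\eta}{(d-1)\eta}\Big)^2,$$
and no number of random examples brings it below this value. For $\varepsilon>d\eta$, a new estimator has variance $O(1/N)$ with no further assumption on the distribution. Under a margin $\gamma$, the threshold moves to about $\eta\min(d,1/\gamma)$. Well above it, the optimal variance in high dimension is of order $1/(\gamma^2\varepsilon N)$, and a trimmed difference of means attains it.

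## 1 Introduction

Explanations of neural networks are used to audit models and to correct them. An explanation that changes from run to run serves neither purpose. Testing with Concept Activation Vectors (TCAV; Kim et al., 2018) represents a concept by a direction in a latent layer, trained to separate examples of the concept from randomly drawn ones. This direction is therefore random.

Wenkmann and Garreau (2025) measured its variability by the trace of its covariance. For a fixed reference distribution, they derived a rate $O(1/N)$ for several estimators. They recommended the difference of means and called for constructions with stability built in.

Stability alone cannot be the goal, however. A constant vector has no variability, and the difference of means can misclassify almost every random example for a perfectly separable concept (Remark 3). This leaves two questions: *How stable can a CAV be if it must also separate the concept? How many random examples does that take?*

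We answer them by optimizing over all estimators.

1. **The exact accuracy–variability frontier.** We compute the limiting minimal variability as a function of the tolerated error (Theorem 4.1). It vanishes exactly when the estimator may lose a factor $d$ in error. An estimator that beats this factor with high probability has almost maximal variability on some distribution, for every $N$ (Corollary 1).
2. **A distribution-free $1/N$ law.** The *Steiner CAV* attains the factor $d$, up to any additive tolerance, with variability $O(1/N)$. It needs no moment, density or margin condition (Theorem 4.2).
3. **The optimal dimension-free rate.** Under a margin $\gamma$, one quadratic program attains the factor $1+1/\gamma$ and variability $O(1/(\gamma^2\varepsilon N))$ (Theorem 4.3). In high dimension, the factor is asymptotically optimal and the rate is optimal up to constants (Theorem 4.4).
4. **Practical guidelines.** We obtain a necessary and sufficient number of random examples (Section 4.5).

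## 2 Related Work

**Prior Analysis of CAVs.** Wenkmann and Garreau (2025) build on the theory of infinitely imbalanced logistic regression (Owen, 2007; Goldman and Zhang, 2022). Schnoor et al. (2025) compute means, covariances and predicted accuracies of particular CAVs. Schnoor et al. (2026) reduce the variance of the TCAV score by smoothing its threshold. Gao et al. (2026) compare probes empirically on both accuracy and directional stability. These works concern specific estimators. We know of no earlier lower bound on CAV variability that holds for all of them.

**Stability and Replicability in Learning.** Ahn et al. (2022) study the run-to-run deviation of approximate minimizers of convex objectives, whereas the classification error is not convex. Replicability (Impagliazzo et al., 2022) asks for identical outputs given a shared random seed. It is impossible even for thresholds on the line (Bun et al., 2023).

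Topological lower bounds are an established tool in that area (Chase et al., 2023; Blondal et al., 2025). The closest to ours is due to Hopkins et al. (2025). They use the Poincaré–Miranda theorem to rule out deterministic, nearly optimal agnostic learners that make approximately the same predictions on two samples. We measure the variance of the direction, allow any approximation factor, and find the whole trade-off.

**Techniques We Build On.** Convexifying sets of nearly optimal halfspaces, at a cost given by Carathéodory's theorem, is used in private learning (Kaplan et al., 2020). Steiner points of nested sets are used in convex body chasing (Bubeck et al., 2020). The Steiner CAV combines these two ideas.

The trimmed difference of means is the one-class $\nu$-SVM of Schölkopf et al. (2001) with the origin at the concept mean, written with reduced convex hulls (Bennett and Bredensteiner, 2000). Our contribution there is its variance bound and its optimality. Controlling leave-one-out changes by dual weights follows Zhang (2003). The factor $1+1/\gamma$ is known for the hinge loss and is optimal up to a constant among convex surrogates (Ben-David et al., 2012). We show that stability alone forces it asymptotically.

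## 3 Preliminaries and Notation

### 3.1 Accuracy of a Concept Direction

Let $d\ge2$. The concept embeddings $x_1,\dots,x_n\in\mathbb R^d$ are fixed and have mean $\bar x$. The random embeddings $z_1,\dots,z_N$ are independent copies of $Z$. Put $u_j=\bar x-z_j$, and let $P$ be the law of $U=\bar x-Z$. The *error* of $w\in\mathbb R^d$ is
$$\operatorname{err}_P(w)=\mathbb P(w^\top Z\ge w^\top\bar x)=P(w^\top U\le0).$$
This is the fraction of random examples that score at least as high as the average concept example. The best error, $\operatorname{err}^*(P)=\inf_{\|w\|=1}\operatorname{err}_P(w)$, is the Tukey depth of $\bar x$. The Surrounded Mean assumption of Wenkmann and Garreau implies that it is positive.

### 3.2 Variability of a Concept Direction

Rescaling a CAV changes its variance but no TCAV score, so we normalize. An *estimator* $w_N$ is any measurable, possibly randomized, map from the sample to the unit sphere. Its *variability* is
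$$\operatorname{Var}(w_N)=\operatorname{tr}\operatorname{Cov}(w_N)=1-\|\mathbb Ew_N\|^2=1-\mathbb E[w_N^\top w_N'],$$
where $w_N'$ is an independent run. The maximal value $1$ means that two runs have expected cosine zero.

Throughout, $B$ is the closed unit ball and $c,C>0$ are absolute constants. When $v=0$, we read $v/\|v\|$ as a fixed unit vector.

**Remark 1.** For a uniformly random gradient direction, two runs give concept sensitivities of opposite sign with probability $\mathbb E\arccos(w_N^\top w_N')/\pi$. This lies between $0.43\operatorname{Var}(w_N)$ and $\sqrt{\operatorname{Var}(w_N)/2}$. The lower bound is the inequality $\arccos(t)/\pi\ge0.878(1-t)/2$ of Goemans and Williamson (1995).

## 4 Theoretical Analysis

All proofs are in Appendix A.

### 4.1 Theoretical Setting

We consider two classes of reference distributions.

- $\mathcal P(\eta)$ contains every $P$ with $\operatorname{err}^*(P)\le\eta$.
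- $\mathcal P(\eta,\gamma)$, for $0\le\gamma<1$, contains every $P$ supported in $B$ such that $P(w_*^\top U\le\gamma)\le\eta$ for some unit vector $w_*$. It is a subset of $\mathcal P(\eta)$.

**Definition 1 (Minimal Variability).** For a class $\mathcal P$ and a tolerance $\varepsilon$, let
$$V_N(\varepsilon;\mathcal P)=\inf\Big\{\sup_{P\in\mathcal P}\operatorname{Var}(w_N)\ :\ \sup_{P\in\mathcal P}\mathbb E\operatorname{err}_P(w_N)\le\varepsilon\Big\}.$$
The infimum is over all estimators that use $N$ random examples. It is set to $1$ if none qualifies.

Here $N$ is the total budget. Lower bounds on $V_N$ thus cover every loss, every regularizer and every way of averaging over several runs.

### 4.2 The Accuracy–Variability Frontier

**Theorem 4.1 (Exact Frontier).** *Let $0<\eta\le1/(2d)$. If $\eta<\varepsilon\le d\eta$, then*
$$\inf_{N\ge1}V_N(\varepsilon;\mathcal P(\eta))=\lim_{N\to\infty}V_N(\varepsilon;\mathcal P(\eta))=1-\Big(\frac{\varepsilon-\eta}{(d-1)\eta}\Big)^2 .$$
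*If $\varepsilon>d\eta$, then $V_N(\varepsilon;\mathcal P(\eta))=O(1/N)$.*

For example, let $d=1001$ and require expected error at most $2\eta$. Then the expected cosine between two runs cannot be guaranteed to exceed $10^{-6}$, whatever the budget. At $\eta=1/(2d)$, vanishing variability is incompatible with any fixed guarantee better than chance.

If accuracy is required with high probability, the transition is abrupt.

**Corollary 1 (Almost Maximal Variability).** *Let $0<\eta\le1/(2d)$ and $N\ge1$. Suppose that $\operatorname{err}_P(w_N)<d\eta$ with probability at least $1-\delta$ for every $P\in\mathcal P(\eta)$. Then*
$$\sup_{P\in\mathcal P(\eta)}\operatorname{Var}(w_N)\ge1-\delta^2 .$$

The distributions that witness these lower bounds have bounded support and bounded density, and they surround the concept mean. There is no conflict with the $1/N$ law of Wenkmann and Garreau, which fixes the distribution and imposes no accuracy constraint.

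### 4.3 A Distribution-Free 1/N Law

The set of nearly optimal directions need not be connected, and a minimizer of the empirical error can jump between its components. We convexify this set, take a center, and average over the level of near-optimality.

Let $\widehat{\operatorname{err}}(w)=\frac1N\#\{j:w^\top u_j\le0\}$ and $\hat\eta=\min_w\widehat{\operatorname{err}}(w)$. For $t\ge0$, put
$$A_t=\{w\in\mathbb R^d:\widehat{\operatorname{err}}(w)\le\hat\eta+t\},\qquad K_t=\operatorname{conv}A_t .$$
For a convex cone $K$, let $\Pi_K$ be the projection onto its closure. With $\xi\sim\mathcal N(0,I_d)$, define $\operatorname{St}(K)=\mathbb E\,\Pi_K(\xi)$. This is a conic analogue of the Steiner point.

**Definition 2 (Steiner CAV).** For $\tau>0$, the Steiner CAV is $w_N=v_N/\|v_N\|$, where
$$v_N=\frac1\tau\int_0^\tau\operatorname{St}(K_t)\,\mathrm dt .$$

**Theorem 4.2 (Variability of the Steiner CAV).** *Let $0<\tau\le1/(12d)$. For every $N$ and every $P$ with $\operatorname{err}^*(P)\le1/(2d)$,*
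$$\mathbb E\operatorname{err}_P(w_N)\le d\Big(\operatorname{err}^*(P)+\tau+C\sqrt{d/N}\Big),\qquad \operatorname{Var}(w_N)\le\frac{7d^3}{\tau^2N}.$$

The estimator does not need to know $\operatorname{err}^*(P)$, and the variance bound does not depend on $P$. In particular, separable concepts admit accurate and stable directions from a polynomial number of examples, however small the margin.

**Remark 2.** Theorems 4.1 and 4.2 also hold for the ranking error $\frac1n\sum_i\mathbb P(w^\top Z\ge w^\top x_i)$, if the worst case includes the concept set. The lower bound is the case $x_1=\dots=x_n$. The proofs of the upper bounds are unchanged once $\widehat{\operatorname{err}}$ is averaged over $i$.

### 4.4 Dimension-Free Rates under a Margin

Latent dimensions often exceed $N$. A margin removes the dependence on $d$ and allows a simpler estimator.

**Definition 3 (Trimmed Difference of Means).** For real $m\in[1,N]$, let $v_N$ be the shortest vector in
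$$\Big\{\bar x-\sum_ja_jz_j\ :\ 0\le a_j\le\frac1m,\ \sum_ja_j=1\Big\},$$
and let $w_N=v_N/\|v_N\|$.

The choice $m=N$ gives the difference of means. The choice $m=1$ gives the hard-margin separator of $\bar x$ from the random examples, when one exists.

**Theorem 4.3 (Variability of the Trimmed Difference of Means).** *Let $0<\gamma<1$, $0<\varepsilon\le1/2$ and $0<\theta\le1$ satisfy $(1+1/\gamma)\eta\le(1-\theta)\varepsilon$. Let*
$$N\ge\frac{128\log(2/(\theta\varepsilon))}{\theta^2\gamma^2\varepsilon},\qquad m=(1-\theta/2)\,\varepsilon\,(N+1).$$
*Then, in every dimension and for every $P\in\mathcal P(\eta,\gamma)$,*
$$\mathbb E\operatorname{err}_P(w_N)\le\varepsilon,\qquad\operatorname{Var}(w_N)\le\frac{128}{\theta^2\gamma^2\varepsilon N}.$$

**Theorem 4.4 (Optimal Rate and Threshold).**

*(a) If $\eta\ge0$, $0<\gamma\le1/9$ and $0<\varepsilon\le1/24$, then for every $N$,*
$$V_N(\varepsilon;\mathcal P(\eta,\gamma))\ge c\,\min\Big\{1,\frac{\min(d,\gamma^{-2})}{\varepsilon N}\Big\}.$$

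*(b) Let $0<\gamma<1$ and $\kappa=\min(d,1/\gamma)$. Suppose that $(\kappa+1)\eta<1/2$ and $\eta<\varepsilon\le\kappa\eta$, and put $r=\varepsilon/(\kappa\eta)$. Then $V_N=V_N(\varepsilon;\mathcal P(\eta,\gamma))$ satisfies*
$$1-\big(r+4\kappa^{-1/4}\big)^2\le\inf_NV_N\le\limsup_{N\to\infty}V_N\le1-\big(r-\kappa^{-1}\big)^2 .$$

For fixed $\theta$, part (a) matches Theorem 4.3 when $d\ge\gamma^{-2}$. It also shows that the order $1/N$ in Theorem 4.1 is optimal when $\varepsilon\le1/24$. Part (b) says that, for large $\kappa$, the frontier of Theorem 4.1 persists with $\kappa$ in place of $d$.

**Remark 3.** Trimming cannot be omitted. For $\gamma<1/10$, give mass $10\gamma$ to $(2\gamma,1/2)$ and the remaining mass to $(2\gamma,-4\gamma)$. This law lies in $\mathcal P(0,\gamma)$. The difference of means converges to $(2\gamma,\gamma+40\gamma^2)$, whose inner product with the second point is $-160\gamma^3$. Its error therefore tends to $1-10\gamma$.

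### 4.5 Recommendations for Practice

**Recommendation 1: To combine accuracy and stability, trim the difference of means.** Suppose that $\varepsilon\ge2(1+1/\gamma)\eta$, and take $m=\frac34\varepsilon(N+1)$. Then
$$N\ge\frac{512}{\gamma^2\varepsilon}\max\Big\{\frac1V,\ \log\frac4\varepsilon\Big\}$$
random examples give expected error at most $\varepsilon$ and variability at most $V$. In the range of Theorem 4.4(a), for $d\ge\gamma^{-2}$ and small $V$, every estimator needs this many up to a constant factor. Splitting the budget into runs cannot improve the order.

**Recommendation 2: Do not count on a larger $N$ to stabilize a CAV tuned for accuracy.** Below the threshold, no budget chosen in advance guarantees stability. Such a guarantee requires a larger error tolerance or more knowledge of the activations.

## 5 Limitations

Our results are worst-case statements. The hard distribution depends on the estimator and on $N$, and we have not tested how close real activations come to it. Internal randomness counts as variability, so runs that share a random seed are a different model.

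We give no algorithm for the Steiner CAV that is polynomial in $d$. Without a margin, our upper and lower bounds on the constant in the $1/N$ law do not match. Finally, good separation is only one notion of quality, and it does not imply that a direction is semantically faithful (Pahde et al., 2025).

## 6 Conclusion

A uniform $1/N$ law for concept directions is attainable, and its cost in error is a factor $d$, or about $\min(d,1/\gamma)$ under a margin. Estimators with a better guarantee have a variability floor that more random examples cannot remove. It remains open whether the factor $d$ and polynomial sample size can be attained by a stable estimator in polynomial time.

## Appendix A: Proofs of the Main Results

**Main Idea and Proof Strategy.** For the upper bounds, we control the effect of one random example and apply the Efron–Stein inequality. For the lower bounds, we attach to each $b\in B$ a distribution that penalizes directions correlated with $b$. Brouwer's theorem gives a $b$ that equals the mean output of the estimator on its own distribution. Accuracy then forces $\|b\|$ to be small, while the variability equals $1-\|b\|^2$.

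### A.1 Setup and Preliminary Results

We use four standard facts.

- **Efron–Stein** (Boucheron et al., 2013, Theorem 3.1, applied coordinatewise). Let $W$ be a square-integrable vector function of independent variables $u_j$. Then $\operatorname{Var}(W)\le\frac12\sum_j\mathbb E\|W-W^{(j)}\|^2$, where $W^{(j)}$ uses an independent copy of $u_j$. Also $\operatorname{Var}(W)\le\sum_j\mathbb E\|W-W_j\|^2$ for any functions $W_j$ of the variables other than $u_j$.
- **Uniform convergence** (Vershynin, 2018, Theorem 8.3.23, for halfspaces). The deviation $\Delta=\sup_w|\widehat{\operatorname{err}}(w)-\operatorname{err}_P(w)|$ satisfies $\mathbb E\Delta\le C\sqrt{d/N}$.
- **Chernoff.** If $M$ is binomial with $\mathbb EM\le\mu$, then $\mathbb P(M\ge\mu+t)\le\exp(-t^2/(2(\mu+t)))$ for $t>0$.
- **Poincaré.** For $t$ uniform on $[-1,1]^k$ and $f\in C^1$, we have $\operatorname{Var}f(t)\le\frac4{\pi^2}\mathbb E\|\nabla f(t)\|^2$.

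Continuity of a family of laws always refers to total variation. The uniform law on a ball of fixed radius is continuous in its center. Products and finite mixtures preserve continuity.

**Lemma 1 (Fixed Point).** *Let $(Q_b)_{b\in B}$ be a continuous family of laws of the sample. For every estimator, some $b\in B$ satisfies $\mathbb E_{Q_b}w_N=b$.*

*Proof.* Since $\|w_N\|=1$, the map $b\mapsto\mathbb E_{Q_b}w_N$ is continuous from $B$ to $B$. Apply Brouwer's theorem. ∎

**Lemma 2 (Mixing).** *Let $\eta<\varepsilon\le\varepsilon'$. Suppose that two estimators $w_N,\tilde w_N$ computed from the same sample satisfy, uniformly over $\mathcal P$ as $N\to\infty$,*
$$\mathbb E\operatorname{err}_P(w_N)\le\varepsilon'+o(1),\qquad\mathbb E\operatorname{err}_P(\tilde w_N)\le\eta+o(1),$$
$$\operatorname{Var}(w_N)\to0,\qquad\mathbb P(\tilde w_N^\top w_N<0)\to0.$$
*Then $\limsup_NV_N(\varepsilon;\mathcal P)\le1-\big(\frac{\varepsilon-\eta}{\varepsilon'-\eta}\big)^2$.*

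*Proof.* Fix $0<q<(\varepsilon-\eta)/(\varepsilon'-\eta)$. Let $W$ equal $w_N$ with probability $q$ and $\tilde w_N$ otherwise, using an independent coin. Its expected error is at most $\varepsilon$ for large $N$. With $\mu=\mathbb Ew_N$,
$$\mathbb E[\tilde w_N^\top\mu]\ge\mathbb E[\tilde w_N^\top w_N]-\sqrt{\operatorname{Var}(w_N)}\ge-o(1).$$
Hence $\|\mathbb EW\|\ge\mu^\top\mathbb EW\ge q\|\mu\|^2-o(1)=q-o(1)$. Now let $q$ increase to its upper limit. ∎

### A.2 Variability of the Steiner CAV

**Lemma 3 (Centers of Cones).** *Let $K$ be a nonempty open convex cone. Then:*

1. $\operatorname{St}(K)\in K$;
2. $\operatorname{St}(K)^\top w\ge0$ *for all* $w\in\overline K$;
3. *if* $0\notin K$*, then* $\|\operatorname{St}(K)\|\ge(2\pi)^{-1/2}$.

*Proof.* (1) Otherwise, separation gives a vector $a$ with $a^\top\operatorname{St}(K)\le0$ and $a^\top w>0$ on $K$. But $a^\top\Pi_K(\xi)$ is nonnegative, and it is positive on the event $\{\xi\in K\}$, which has positive probability. This is a contradiction.

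(2) Since $\Pi_K(\xi)+w\in\overline K$, the projection inequality gives $w^\top\Pi_K(\xi)\ge w^\top\xi$. Take expectations.

(3) By (1), the vector $a=\operatorname{St}(K)/\|\operatorname{St}(K)\|$ lies in $K$. By (2) and its proof, $a^\top\Pi_K(\xi)\ge\max(0,a^\top\xi)$. Take expectations. ∎

*Proof of Theorem 4.2.* A sufficiently small perturbation of $w$ cannot increase $\widehat{\operatorname{err}}(w)$. Thus $A_t$ is a nonempty open cone and $K_t$ is an open convex cone. Suprema over these sets may be restricted to rational points, which gives measurability. The cones $K_t$ increase with $t$ and take finitely many values, so $v_N\in K_\tau$ by Lemma 3(1). If $v_N=0$, then $K_\tau=\mathbb R^d$. In all cases, $w_N\in K_\tau$.

**Error.** By Carathéodory's theorem for cones, $w_N$ is a positive combination of at most $d$ elements of $A_\tau$. If $w_N^\top u\le0$, one of these elements also has nonpositive inner product with $u$. Hence
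$$\operatorname{err}_P(w_N)\le d(\hat\eta+\tau+\Delta).$$
Since $\mathbb E\hat\eta\le\operatorname{err}^*(P)$, the first claim follows.

**Effect of one example.** Put
$$f_t(g)=\sup_{w\in K_t}\Big(w^\top g-\tfrac12\|w\|^2\Big)=\tfrac12\|g\|^2-\tfrac12\operatorname{dist}(g,K_t)^2 .$$
Then $0\le f_t(g)\le\|g\|^2/2$ and $\nabla f_t=\Pi_{K_t}$. Gaussian integration by parts gives $v_N=\mathbb E_\xi[\xi F(\xi)]$, where $F=\tau^{-1}\int_0^\tau f_t\,\mathrm dt$.

Replace one example, and mark the resulting objects with a prime. Both $\widehat{\operatorname{err}}$ and $\hat\eta$ change by at most $1/N$. So $K_t\subset K'_{t+2/N}$ and $f_t\le f'_{t+2/N}$. Therefore
$$F(g)-F'(g)\le\frac1\tau\int_\tau^{\tau+2/N}f_t'(g)\,\mathrm dt\le\frac{\|g\|^2}{\tau N},$$
and the same holds with the samples exchanged. For any unit vector $a$, Cauchy–Schwarz yields
$$a^\top(v_N-v_N')\le\frac{(\mathbb E\|\xi\|^4)^{1/2}}{\tau N}=\frac{\sqrt{d(d+2)}}{\tau N}.$$
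By Efron–Stein, $\operatorname{Var}(v_N)\le d(d+2)/(2\tau^2N)\le d^2/(\tau^2N)$.

**Length of $v_N$.** Let $E=\{\hat\eta+\tau<1/(d+1)\}$. On $E$ we have $0\notin K_\tau$. Otherwise, $0$ would be a convex combination of $d+1$ elements of $A_\tau$. Each $u_j$ would be misclassified by one of them, giving $1\le(d+1)(\hat\eta+\tau)$.

On $E$, let $a_t=\operatorname{St}(K_t)/\|\operatorname{St}(K_t)\|$. The cones are nested, so Lemma 3(1)–(2) gives $0\le a_s^\top a_t\le1$. Average over independent uniform $s,t\in[0,\tau]$ and use Lemma 3(3):
$$2\pi\|v_N\|^2\ge\mathbb E_{s,t}[a_s^\top a_t]\ge\mathbb E_{s,t}[(a_s^\top a_t)^2]=\big\|\mathbb E_t[a_ta_t^\top]\big\|_F^2\ge\frac1d .$$
The last step holds because the matrix has trace one.

Since $\frac1{d+1}-\frac1{2d}\ge\frac1{6d}\ge2\tau$, the event $E^c$ implies $\hat\eta\ge\operatorname{err}^*(P)+\tau$. Apply Chebyshev's inequality to $\widehat{\operatorname{err}}(w)$ along a minimizing sequence of $\operatorname{err}_P$. This gives $\mathbb P(E^c)\le1/(4\tau^2N)$.

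**Conclusion.** Nonzero vectors satisfy
$$\Big\|\frac v{\|v\|}-\frac{v'}{\|v'\|}\Big\|^2\le\frac{\|v-v'\|^2}{\|v\|\|v'\|}.$$
Apply this to two independent runs when both satisfy $E$, and bound the left side by $4$ otherwise. We obtain
$$\operatorname{Var}(w_N)\le2\pi d\operatorname{Var}(v_N)+4\,\mathbb P(E^c)\le\frac{2\pi d^3+1}{\tau^2N}\le\frac{7d^3}{\tau^2N}.\qquad∎$$

### A.3 The Accuracy–Variability Frontier

**Lemma 4 (Hard Family).** *Let $2\le k\le d$ be an integer with $k\eta\le1/2$. Let $\alpha,\beta,h\in(0,1)$ satisfy $\alpha^2+\beta^2=1$, and suppose that*
$$0\le\gamma<\min\Big\{\frac{\sqrt3}2h,\ \frac{\alpha\sqrt{1-h^2}}{k-1}-\beta h\Big\}.\tag{1}$$
*For $b\in B$, put*
$$y=\frac{9\alpha}{4\beta\sqrt{k-1}},\qquad\hat b=\frac b{\max(\|b\|,y)}.$$
*There is a continuous family $(P_b)_{b\in B}$ in $\mathcal P(\eta,\gamma)$ such that every unit vector $w$ with $x:=w^\top\hat b\ge y$ satisfies*
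$$\operatorname{err}_{P_b}(w)\ge\eta\,\big\lceil k(1-y^2/x^2)\big\rceil.\tag{2}$$

*Proof.* **Construction.** Choose a unit vector $e$, and unit vectors $s_1,\dots,s_k\perp e$ that form a regular simplex. Then $\sum_is_i=0$ and $s_i^\top s_j=-1/(k-1)$ for $i\ne j$. Moreover, $\sum_i(w^\top s_i)^2\le k/(k-1)$ for every unit vector $w$. Define the unit vectors
$$p_0=\frac{2e-\hat b}{\|2e-\hat b\|},\qquad p_i=-\alpha s_i-\beta e\quad(1\le i\le k).$$
Since $\|\hat b\|\le1$, we have $1\le\|2e-\hat b\|\le3$ and $e^\top p_0\ge\sqrt3/2$.

Fix $0<\rho\le\beta y/90$ such that (1) still holds with $\gamma+2\rho$ in place of $\gamma$. Let cluster $i$ be the uniform law on the ball of radius $\rho$ around $(1-\rho)p_i$. It lies in $B$ and within $2\rho$ of $p_i$. The law $P_b$ gives weight $1-k\eta$ to cluster $0$ and weight $\eta$ to each other cluster. It is continuous in $b$.

**A good direction exists.** Let $w_i=\sqrt{1-h^2}\,s_i+he$ for $1\le i\le k$. For $j\notin\{0,i\}$,
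$$w_i^\top p_j=\frac{\alpha\sqrt{1-h^2}}{k-1}-\beta h .$$
The average of $w_i^\top p_0$ over $i$ is $he^\top p_0\ge\sqrt3h/2$. So some $w_i$ has margin greater than $\gamma$ on every cluster except the $i$-th. Hence $P_b\in\mathcal P(\eta,\gamma)$.

**Directions correlated with $b$ are bad.** If $w^\top p_0\le-2\rho$, then all of cluster $0$ is misclassified. The error is at least $1-k\eta\ge k\eta$, and (2) holds.

Otherwise $2w^\top e-x>-6\rho$. A cluster $i\ge1$ is entirely misclassified unless $w^\top p_i>-2\rho$, and that requires
$$-\alpha\,w^\top s_i>\beta\,w^\top e-2\rho>\frac{\beta x}2-5\rho\ge\frac{4\beta x}9 .$$
The number of such indices is at most $\frac k{k-1}\big(\frac{9\alpha}{4\beta x}\big)^2=ky^2/x^2$. The number of entirely misclassified clusters is an integer, so (2) follows. ∎

*Proof of Theorem 4.1 and Corollary 1.*

**Lower bounds.** Fix $N$, an estimator and $t\in(0,1)$. Apply Lemma 4 with $k=d$ and $\gamma=0$. Choose $\alpha$ so small that $\sqrt d\,y<t$, and then $h$ so small that (1) holds. By (2), every unit vector $w$ with $w^\top\hat b\ge t$ has error at least $d\eta$ under $P_b$.

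Next we raise the best error to exactly $\eta$. The number $\eta_b=\operatorname{err}^*(P_b)\le\eta$ is continuous in $b$, because $\operatorname{err}^*$ is Lipschitz in total variation. Let
$$\tilde P_b=(1-\lambda_b)P_b+\lambda_b\operatorname{Unif}(B),\qquad\lambda_b=\frac{\eta-\eta_b}{1/2-\eta_b}.$$
Every unit vector has error $1/2$ under $\operatorname{Unif}(B)$. Thus $\operatorname{err}^*(\tilde P_b)=\eta$. Since $d\eta\le1/2$, the condition $w^\top\hat b\ge t$ still implies error at least $d\eta$.

By Lemma 1, there is a $b$ such that $\mathbb Ew_N=b$ when sampling from $P=\tilde P_b$. If $\|b\|\ge y$, then $\|b\|=\mathbb E[w_N^\top\hat b]$, so
$$\|b\|\le t+\mathbb P\big(\operatorname{err}_P(w_N)\ge d\eta\big).\tag{3}$$
If $\|b\|<y$, then (3) holds trivially. Since $\operatorname{Var}(w_N)=1-\|b\|^2$, letting $t\to0$ proves Corollary 1.

The error under $P$ is always at least $\eta$, so (3) also gives
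$$\mathbb E\operatorname{err}_P(w_N)\ge\eta+(d-1)\eta\,(\|b\|-t).$$
If the left side is at most $\varepsilon$, then $\|b\|\le t+\frac{\varepsilon-\eta}{(d-1)\eta}$. Letting $t\to0$ gives the lower bound on $V_N$.

**Upper bounds.** Let $\eta<\varepsilon\le d\eta$, and let $w_N$ be the Steiner CAV with $\tau=N^{-1/4}$. By Theorem 4.2, its variability tends to zero and its expected error is at most $d\eta+o(1)$, uniformly over $\mathcal P(\eta)$.

Since $w_N\in\operatorname{conv}A_\tau$, some unit vector $\tilde w_N\in A_\tau$ has $\tilde w_N^\top w_N>0$. These conditions are open, so we can take the first such vector in a fixed dense sequence. Its expected error is at most $\eta+\tau+\mathbb E\Delta$. Lemma 2 with $\varepsilon'=d\eta$ gives the matching upper bound.

If $\varepsilon>d\eta$, apply Theorem 4.2 with $\tau=\min\{\frac1{12d},\frac{\varepsilon-d\eta}{2d}\}$ and $N$ large. ∎

### A.4 Variability of the Trimmed Difference of Means

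**Lemma 5 (Removing One Example).** *Consider at least $m+1$ points $u_j\in B$. Let $v=\sum_ja_ju_j$ be the shortest vector of Definition 3. Let $v^{-j}$ be the corresponding vector without $u_j$, for the same $m$. Then $\|v-v^{-j}\|\le2a_j$. Moreover, $a_j<1/m$ implies $v^\top u_j\ge\|v\|^2$.*

*Proof.* For a compact convex set $S$ with shortest vector $v_S$, put
$$J_S(w)=\tfrac12\|w\|^2-\min_{z\in S}w^\top z.$$
The minimum is at most $w^\top v_S$, with equality at $w=v_S$. Hence
$$J_S(w)\ge J_S(v_S)+\tfrac12\|w-v_S\|^2.\tag{4}$$
Let $S$ be the feasible set with the $j$-th weight fixed at $a_j$, and let $S'$ be the feasible set without $u_j$. Then $v_S=v$ and $v_{S'}=v^{-j}$.

Let $q_l(w)$ be the $l$-th smallest of the numbers $w^\top u_i$, $i\ne j$. Each $q_l$ is $1$-Lipschitz. The minima over $S$ and $S'$ place as much weight as possible on the smallest values, so
$$J_S(w)-J_{S'}(w)=\int_{1-a_j}^1q_{\lceil ms\rceil}(w)\,\mathrm ds-a_jw^\top u_j .$$
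This function is $2a_j$-Lipschitz. Adding (4) for $S$ at $v^{-j}$ and for $S'$ at $v$ gives $\|v-v^{-j}\|^2\le2a_j\|v-v^{-j}\|$.

If $a_j<1/m$, then $(1-s)v+su_j$ is feasible for small $s>0$. Minimality of $\|v\|$ gives $v^\top(u_j-v)\ge0$. ∎

*Proof of Theorem 4.3.* The assumptions give $1\le\varepsilon N/2\le m\le N-1$. Consider a sample of size $N$ or $N+1$, with the same $m$ and shortest vector $v$. Put
$$M=\#\{j:w_*^\top u_j\le\gamma\},\qquad L=\frac{\gamma m}{1+\gamma}.$$
The points counted by $M$ carry total weight at most $M/m$, so
$$w_*^\top v\ge\gamma-(1+\gamma)M/m=\gamma(1-M/L).\tag{5}$$
Furthermore,
$$\mathbb EM\le(N+1)\eta\le\frac{1-\theta}{1-\theta/2}L\le(1-\theta/2)L.$$
Chernoff's bound and $L\ge\gamma\varepsilon N/4$ give
$$\mathbb P\big(M\ge(1-\theta/4)L\big)\le e^{-\theta^2L/32}\le e^{-\theta^2\gamma\varepsilon N/128}\le\theta\varepsilon/2.\tag{6}$$

**Variability.** Efron–Stein and Lemma 5 give $\operatorname{Var}(v_N)\le4\,\mathbb E\sum_ja_j^2\le4/m$. By (5), the mean $\mu=\mathbb Ev_N$ has norm at least $\theta\gamma/2$. The inequality $\|w_N-\mu/\|\mu\|\|\le2\|v_N-\mu\|/\|\mu\|$ holds always, including when $v_N=0$. Therefore
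$$\operatorname{Var}(w_N)\le\frac{4\operatorname{Var}(v_N)}{\|\mu\|^2}\le\frac{64}{\theta^2\gamma^2m}\le\frac{128}{\theta^2\gamma^2\varepsilon N}.$$

**Error.** Take a sample of size $N+1$. By exchangeability,
$$\mathbb E\operatorname{err}_P(w_N)\le\frac1{N+1}\,\mathbb E\,\#\{j:(v^{-j})^\top u_j\le0\}.$$
Outside the event in (6), inequality (5) gives $\|v\|^2>\theta^2\gamma^2/16\ge2/m$. If also $a_j<1/m$, then Lemma 5 yields $(v^{-j})^\top u_j\ge\|v\|^2-2a_j>0$. So only indices with $a_j=1/m$ are counted, and there are at most $m$ of them. The expected error is at most $m/(N+1)+\theta\varepsilon/2=\varepsilon$. ∎

### A.5 Optimality under a Margin

*Proof of Theorem 4.4(a).* Let an estimator have expected error at most $\varepsilon$ and variability at most $V$ on $\mathcal P(0,\gamma)\subset\mathcal P(\eta,\gamma)$.

**Construction.** Define $k\ge1$ by $k+1=\min(d,\lfloor1/(36\gamma^2)\rfloor)$. Put $\lambda=(k+1)^{-1/2}\ge6\gamma$ and $\mu=12\varepsilon\le1/2$. Take orthonormal vectors $e_0,\dots,e_k$.

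For $b\in B$ and $t\in[-1,1]^k$, let $\sigma_0=1$ and let $\sigma_i\in\{\pm1\}$ be the sign of $t_i$. Cluster $i$ is uniform on the ball of radius $\lambda/16$ around $\sigma_ie_i/2-\lambda b/4$, which lies in $B$. The law $P_{t,b}$ gives weight $q_i=\mu t_i^2/k$ to cluster $i\ge1$, and the remaining weight $q_0\ge1/2$ to cluster $0$. The unit vector $\lambda\sum_i\sigma_ie_i$ has margin at least $3\lambda/16>\gamma$ on every cluster. Thus $P_{t,b}\in\mathcal P(0,\gamma)$.

Let $Q_b$ be the law of the sample when $t$ is first drawn uniformly. This family is continuous in $b$. Fix $b$ as in Lemma 1, and put $D=\mathbb E_{Q_b}\|w_N-b\|^2$.

**Accuracy makes $D$ large.** Let $w$ be a unit vector with $\|w-b\|\le1/2$, so that $w^\top b\ge1/2$. If $\sigma_ie_i^\top b\le0$, then every $u$ in cluster $i$ satisfies
$$w^\top u\le\tfrac12|e_i^\top(w-b)|-\lambda/16 .$$
This cluster is entirely misclassified unless $|e_i^\top(w-b)|>\lambda/8$. The exception occurs for at most $128k\|w-b\|^2$ indices. Hence
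$$\operatorname{err}_{P_{t,b}}(w)\ge\sum_{i=1}^kq_i\mathbf 1\{\sigma_ie_i^\top b\le0\}-128\mu\|w-b\|^2 .$$
This also holds when $\|w-b\|>1/2$, since the right side is then negative. Taking expectations gives $\varepsilon\ge\mu/6-128\mu D$, so $D\ge1/1536$.

**Stability makes $D$ small.** Let $\varphi(t)$ be the mean of $w_N$ under $P_{t,b}$. It is a polynomial in the squared positive and negative parts of the $t_i$, hence $C^1$. Where all $t_i\ne0$, only the weights of the clusters vary locally with $t$. The Fisher information of one cluster label is
$$\sum_{i=0}^k\frac{\nabla q_i\nabla q_i^\top}{q_i}=\frac{4\mu}kI+\frac{4\mu^2}{k^2q_0}\,tt^\top\preceq\frac{8\mu}kI .$$
The gradient of each coordinate of $\varphi$ is the covariance of that coordinate of $w_N$ with the score of the $N$ labels. Cauchy–Schwarz, summed over coordinates, gives $\|\nabla\varphi(t)\|_F^2\le8\mu NV/k$.

Since $b=\mathbb E\varphi(t)$, the law of total variance and the Poincaré inequality yield
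$$D\le V+\mathbb E\|\varphi(t)-b\|^2\le V\Big(1+\frac{48\varepsilon N}k\Big).$$
Combine the two bounds on $D$ and use $k\ge\min(d,\gamma^{-2})/144$. ∎

*Proof of Theorem 4.4(b).*

**Lower bound.** Put $\beta=\kappa^{-1/4}$. We may assume $\beta\le1/4$, since otherwise the claim is trivial. Take
$$\alpha=\sqrt{1-\beta^2},\qquad h=1.2/\kappa,\qquad k=\lceil(1-1.2\beta)\kappa\rceil.$$
Then $h\le\beta$, $2\le k\le\kappa$ and $k-1\ge0.69\kappa$. Condition (1) holds because $\sqrt3h/2>1/\kappa\ge\gamma$ and
$$\frac{\alpha\sqrt{1-h^2}}{k-1}>\frac{1-\beta^2}{(1-1.2\beta)\kappa}\ge\frac{1+1.2\beta}\kappa\ge\gamma+\beta h .$$
So Lemma 4 applies, with $y\le2.8\beta$.

For $y\le x\le1$ we have $1-y^2/x^2\ge x-y$. Hence (2) gives $\operatorname{err}_{P_b}(w)\ge k\eta(w^\top\hat b-y)$ for every unit vector $w$. Take an estimator with expected error at most $\varepsilon$, and take $b$ from Lemma 1. If $\|b\|\ge y$, then
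$$\varepsilon\ge k\eta(\|b\|-y)\ge\kappa\eta(\|b\|-y-1.2\beta)\ge\kappa\eta(\|b\|-4\beta).$$
In either case $\|b\|\le r+4\beta$, so $\operatorname{Var}(w_N)\ge1-(r+4\beta)^2$.

**Upper bound.** If $\kappa=d$, the claim follows from Theorem 4.1. Otherwise $\kappa=1/\gamma$. Fix $\varepsilon'\in((\kappa+1)\eta,1/2)$, and let $w_N$ be the estimator of Theorem 4.3 with tolerance $\varepsilon'$ and $\theta=1-(\kappa+1)\eta/\varepsilon'$.

Let $\tilde w_N$ be a unit vector that minimizes $\#\{j:w^\top u_j\le\gamma\}$. The minimizers form an open subset of the sphere, so we take the first in a fixed dense sequence. Its count is at most $M$, which gives $\mathbb E\operatorname{err}_P(\tilde w_N)\le\eta+\mathbb E\Delta$. For the same reason, (5) holds with $\tilde w_N$ in place of $w_*$. By the exponential bound in (6), $\mathbb P(\tilde w_N^\top w_N<0)\to0$ uniformly.

Lemma 2 now gives $\limsup_NV_N\le1-\big(\frac{\varepsilon-\eta}{\varepsilon'-\eta}\big)^2$. As $\varepsilon'\downarrow(\kappa+1)\eta$, the ratio tends to $r-1/\kappa$. ∎
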